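# Adversarial Training as Untied MixUp

Claude

*Autonomous unpublished manuscript*

## Abstract

Archambault, Mao, Guo and Zhang showed that MixUp and its generalization, Untied MixUp, amount to training against a label-preserving adversary that moves at random. We ask the converse question: does an adversary that plays optimally perform MixUp? Consider two classes, a learner free to use any predictor, and an adversary that pays $\|x-z\|^p$ to move $x$ to $z$. For a strictly convex norm, every optimal attack is an Untied MixUp with pair-dependent mixing coefficients and weighting function $\lambda^{p-1}/(\lambda^{p-1}+(1-\lambda)^{p-1})$. The weights are tied exactly when $p=2$. We prove that no continuous coercive cost produces any other increasing weighting function, and that with three classes only the tied one survives. In contrast, every symmetric mixing policy is produced by some target-linear loss. Finally, for cross-entropy, a range of exponents including $p=2$, and a weak adversary, we determine the optimal attack to leading order. Its rescaled mixing policy converges to an explicit law that is the same in every dimension, for every continuous data density and every smooth class boundary.

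## 1 Introduction

MixUp [16] and adversarial training [13, 15] both replace training examples by perturbed ones. MixUp interpolates a random pair of examples together with their labels. Adversarial training keeps the label and chooses the perturbation that does the most harm.

Archambault et al. [1] connected the two. They introduced Untied MixUp, in which the point $\lambda x+(1-\lambda)x'$ carries the label of $x$ with an arbitrary weight $\gamma(\lambda)$. They proved that these schemes have the same expected losses as directional adversarial training (DAT), which moves an example towards a random other example and keeps its label. The adversary in DAT optimizes nothing, however, so the equivalence gives no reason to prefer one weighting function or mixing policy to another. This suggests three questions.

1. Does an optimal adversary, free to move examples anywhere, choose to perform Untied MixUp?
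2. If so, which weighting functions and mixing policies can it choose?
3. Which does it choose under the cross-entropy loss?

We answer them for adversarial training with a transport penalty [15] over the class of all predictors. The answer to Question 1 is yes, provided that the mixing coefficient may depend on the pair. Such individualized policies were proposed, and their design left open, at the end of [1]. Table 1 summarizes the correspondence.

| Adversarial training | Untied MixUp | Result |
|---|---|---|
| Optimal attack for a cost of exponent $p$ | Scheme with weighting function $\gamma_p$ | Theorem 1 |
| Optimal predictor | Predictor whose worst case is such a scheme | Theorem 2 |
| Choice of cost | Only the functions $\gamma_p$; only $\gamma_2$ for three classes | Theorem 3 |
| Choice of loss | Every symmetric mixing policy | Theorem 4 |
| All mixed pairs at the minimal distance between classes | Coefficient independent of the pair | Theorem 5 |
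| Cross-entropy, weak adversary | One explicit universal policy | Theorem 6 |

*Table 1: The relationship between adversarial training and Untied MixUp.*

The functions $\gamma_p$ are exactly the weightings that [1] derives from Beta policies ${\rm B}(\alpha,\beta)$ with $\alpha>\beta$, through $p=1+\alpha-\beta$. The two untied schemes found there by heuristic search have $p=2.3$ and $p=1.7$.

Earlier links between MixUp and attacks are approximate or restricted to special models. Zhang et al. [17] compare second-order expansions of the two losses. Cranko et al. [6] study mixing as one example of an adversary. Zhu et al. [18] relate interpolation of class distributions to robust optimization, for linear classifiers on Gaussian classes.

The closest work is on optimal transport duality for adversarial risk. This was developed for attacks confined to a ball in [3, 7], for the 0–1 loss in [10], and for general losses and costs by García Trillos and García Trillos [9]. Our Lemma 1 is a finite version of the duality in [9]. Weighted barycenters already appear in that dual, and Theorem 1 is a short step from there. For $p=1$, Gao et al. [8] observed that mass should meet on the segment between two examples, and that its endpoints suffice. For the 0–1 loss and attacks in a small ball, the adversarial risk is known to be governed by a weighted perimeter [4, 5]. To our knowledge, the identification with Untied MixUp and Theorems 2–6 are new. In particular, Theorem 6 describes the optimal attack itself as well as its value.

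All proofs are in the Supplementary Materials.

## 2 Adversarial Training as Untied MixUp

### 2.1 Target-Linear Loss Functions

Let $\mu$ be a compactly supported distribution on $\mathbb R^d$, and let $t(x)\in\{1,\dots,k\}$ be the label of $x$. Every class has positive mass. When the support of $\mu$ is finite, we denote it by $\mathcal D$. We write $\overline\lambda=1-\lambda$, and $|\cdot|$ for the Euclidean norm.

Predictions lie in a compact metric space $\mathcal A$, and a *predictor* is a Borel map $F:\mathbb R^d\to\mathcal A$. A target-linear loss is given by lower semicontinuous functions $\ell_y:\mathcal A\to(-\infty,\infty]$. For a distribution $q$ on the labels, put
$$\ell(r,q):=\sum_y q_y\ell_y(r),\qquad H(q):=\min_{r\in\mathcal A}\ell(r,q),$$
with $0\cdot\infty=0$. The function $H$ is concave. We assume throughout that the loss is *regular*, meaning that $H$ is finite and continuous and that
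$$\mathcal V:=\{v\in\mathbb R^k:\ \text{some } r \text{ satisfies } \ell_y(r)\le v_y \text{ for all } y\}$$
is convex.

Examples are the cross-entropy loss $\ell_y(r)=-\log r_y$, for which $H$ is the Shannon entropy, and the Brier loss, for which $H(q)=1-|q|^2$. The negative-cosine loss of [1] is regular when its output dimension exceeds $k$. With two classes, we identify a distribution on labels with the weight it gives to class 1.

### 2.2 Adversarial Training

Moving $x$ to $z$ costs $c(x,z)\ge0$. Except in Theorem 3, we take
$$c(x,z)=\|x-z\|^p,\qquad 1<p<\infty,$$
for some norm. The scale of the norm sets the strength of the adversary.

An *attack* $\pi$ is a joint law of $(X,Z)$ with $X\sim\mu$ and finite cost $C(\pi):=\mathbb E\,c(X,Z)$. The point $Z$ keeps the label $t(X)$. Adversarial training minimizes
$$\mathcal L^{\rm Adv}(F):=\sup_\pi J(F,\pi),\qquad J(F,\pi):=\mathbb E\,\ell_{t(X)}(F(Z))-C(\pi).$$
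For finite $\mathcal D$, this is the usual objective $\mathbb E\sup_z[\ell_{t(X)}(F(z))-c(X,z)]$. An attack attaining the supremum is a *worst-case attack on $F$*.

Let $\eta(Z)$ be the conditional law of $t(X)$ given $Z$. The least expected loss that a predictor can achieve under $\pi$ is
$$R(\pi):=\mathbb E\,H(\eta(Z)).$$
We call $\pi$ *optimal* if it maximizes $R(\pi)-C(\pi)$. For all $F$ and $\pi$,
$$R(\pi)-C(\pi)\le J(F,\pi)\le\mathcal L^{\rm Adv}(F).\tag{1}$$

**Lemma 1** (cf. [9]). *For finite $\mathcal D$, there is a function $\phi$ on $\mathcal D$ such that*
$$\min_F\mathcal L^{\rm Adv}(F)=\max_\pi\,[R(\pi)-C(\pi)]=\mathbb E\,\phi(X).$$
*Moreover, for all $q$, all $z$ and all $x_1,\dots,x_k\in\mathcal D$ with $t(x_y)=y$,*
$$H(q)\le\sum_y q_y\big(\phi(x_y)+c(x_y,z)\big).\tag{2}$$

### 2.3 Individualized Untied MixUp

A *scheme* consists of a random triple $(X_1,X_2,\Lambda)$, with $\Lambda\in[0,1]$, and a weighting function $\gamma$. Its mixed point is $Z=\Lambda X_1+\overline\Lambda X_2$, and its loss is
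$$\mathcal L^{\rm uMix}(F):=\mathbb E\Big[\gamma(\Lambda)\,\ell_{t(X_1)}(F(Z))+\overline{\gamma(\Lambda)}\,\ell_{t(X_2)}(F(Z))\Big].$$
Following [1], we pass to the DAT form of the scheme by setting
$$(X,\Lambda^*):=\begin{cases}(X_1,\Lambda)&\text{with probability }\gamma(\Lambda),\\ (X_2,\overline\Lambda)&\text{otherwise.}\end{cases}$$
Then $\mathcal L^{\rm uMix}(F)=\mathbb E\,\ell_{t(X)}(F(Z))$, and $\Lambda^*$ is the fraction of $X$ retained in $Z$. We require $X\sim\mu$, so that every scheme is an attack.

The schemes of [1] are those in which $(X_1,X_2)$ has a symmetric law $Q$, here with marginals $\mu$, and $\Lambda$ is independent of the pair. We allow dependence. The *mixing policy* $P^{\rm Mix}$ is the average of the laws of $\Lambda$ and $\overline\Lambda$, and the *adversarial policy* is the law of $\Lambda^*$. A two-class scheme is *between-class* if $t(X_1)=1$ and $t(X_2)=2$.

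Define
$$\gamma_p(\lambda):=\frac{\lambda^{p-1}}{\lambda^{p-1}+\overline\lambda^{\,p-1}},\qquad h(\lambda):=\gamma_p(\lambda)\,\overline\lambda^{\,p}+\overline{\gamma_p(\lambda)}\,\lambda^p.$$
Note that $\gamma_2(\lambda)=\lambda$ is the weighting of MixUp.

**Lemma 2.** *Let $x_1\ne x_2$ and $q=\gamma_p(\lambda)$. The minimum of $q\|x_1-z\|^p+\overline q\|x_2-z\|^p$ over $z$ is $h(\lambda)\|x_1-x_2\|^p$. It is attained at $\lambda x_1+\overline\lambda x_2$ and at no other point of the segment $[x_1,x_2]$. If the norm is strictly convex, it is attained nowhere else.*

### 2.4 Relationship between Adversarial Training and Untied MixUp

**Theorem 1.** *Fix any $\mu$ and any regular loss.*

*(a) Suppose that $k=2$ and the norm is strictly convex. Every optimal attack is a between-class scheme with weighting function $\gamma_p$, and $\eta(Z)=\gamma_p(\Lambda)$. Moreover, $X$ is determined by $Z$ and $t(X)$. For an arbitrary norm, if optimal attacks exist, then one of them is a between-class scheme with weighting function $\gamma_p$.*

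*(b) Suppose that $k$ is arbitrary, $p=2$, and the norm comes from an inner product. Every optimal attack is a $k$-point MixUp: $Z=\sum_y\eta_y(Z)X_y$ with $t(X_y)=y$, and $X=X_y$ with probability $\eta_y(Z)$.*

The reason is that an attack confuses the learner by bringing masses of different classes to a common point. Their proportions fix the label there, and they also fix the cheapest place to meet. For a quadratic cost, that place is the center of mass, so the input weights equal the label weights.

The same structure characterizes the solutions of adversarial training.

**Theorem 2.** *Let $\mathcal D$ be finite and $k=2$, with the cross-entropy loss and any norm. For a predictor $F$ with $\mathcal L^{\rm Adv}(F)<\infty$, the following are equivalent.*

1. *$F$ minimizes $\mathcal L^{\rm Adv}$ over all predictors.*
2. *Some worst-case attack on $F$ is a between-class scheme with weighting function $\gamma_p$ and $0<\Lambda<1$.*

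*In that case, $F$ also minimizes the loss $\mathcal L^{\rm uMix}$ of the scheme.*

Condition 2 concerns only where the adversarial examples of $F$ lie and with what masses. If it holds for a given network, then no predictor of any architecture has smaller adversarial loss.

### 2.5 Relationship between Costs and Weighting Functions

One might expect other costs to produce other weighting functions. We show that they do not.

A *general cost* is a continuous function $c\ge0$ on $\mathbb R^d\times\mathbb R^d$ that vanishes exactly on the diagonal and satisfies $c(x,z)\to\infty$ as $z\to\infty$. A *$k$-point weighting* is a homeomorphism $\Gamma$ of the probability simplex in $\mathbb R^k$ that commutes with permutations and maps each face onto itself. For $k=2$, this is an increasing homeomorphism $\gamma$ of $[0,1]$ with $\gamma(\overline\lambda)=\overline{\gamma(\lambda)}$.

We say that $\Gamma$ *fits* $c$ if the following holds for every $\kappa>0$ and every $\mu$ supported on $k$ points with $t(x_y)=y$. Some optimal attack for the cross-entropy loss and the cost $\kappa c$ has the form
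$$Z=\sum_y\Lambda_yx_y,\qquad \Pr[X=x_y\mid\Lambda]=\Gamma_y(\Lambda).$$
This is a weak requirement, since it involves one loss and one example per class.

**Theorem 3.** *Let $c$ be a general cost.*

*(a) If a two-point weighting fits $c$, then it equals $\gamma_p$ for some $p>1$. A symmetric cost is fitted by $\gamma_p$ if and only if it equals $\|x-z\|^p$ for some norm.*

*(b) Let $d\ge2$. If a three-point weighting fits $c$, then it is the identity. A symmetric cost is fitted by the identity if and only if it equals $\|x-z\|^2$ for a norm that comes from an inner product.*

No smoothness, homogeneity or translation invariance of the cost is assumed. Part (a) singles out the weightings obtained from Beta policies, and part (b) singles out MixUp. Symmetry is needed to determine the cost, because the center of mass also minimizes expected Bregman divergence [2].

### 2.6 Relationship between Losses and Mixing Policies

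The mixing policy is not restricted in this way.

**Theorem 4.** *Let $\mathcal D$ be finite, with two classes of equal mass, and fix any norm and any $p$. For every distribution $P$ on $[0,1]$ that is symmetric about $1/2$, there is a regular loss with the following property. Some optimal attack is a between-class scheme with weighting function $\gamma_p$ and mixing policy $P$.*

In [1], the map $\mathbb D$ sends a MixUp policy to its adversarial policy, and its image is a proper subclass of DAT. Theorems 1 and 4 give this subclass a meaning. As the loss varies, it is exactly the set of adversarial policies of optimal attacks under the squared Euclidean cost.

We next determine when the coefficient can be drawn independently of the pair, as is done in practice. Let $\delta$ be the least distance between two examples with different labels.

**Theorem 5.** *Let $\mathcal D$ be finite, let $Q$ be symmetric with marginals $\mu$, and let $\Lambda$ be independent of $(X_1,X_2)\sim Q$.*

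*(a) Suppose that $k=2$, the norm is strictly convex, $Q$ gives no mass to the diagonal, and $\Lambda$ has a density symmetric about $1/2$. The scheme with weighting function $\gamma_p$ is optimal for some regular loss if and only if every pair in the support of $Q$ has different labels and distance $\delta$.*

*(b) For any $k$, take the Brier loss and $c(x,z)=|x-z|^2$. Every attack has $R\le 2C/\delta^2$. If $Q$ is not carried by the diagonal, then MixUp with any policy has*
$$R\ge\theta\cdot\frac{2C}{\delta^2},\qquad \theta:=\frac{\delta^2\,\Pr[t(X_1)\ne t(X_2)]}{\mathbb E|X_1-X_2|^2}.$$

Exact optimality therefore requires an individualized policy, except on very special data. Approximate optimality is easier. Suppose that all pairwise distances agree up to a factor $1+o(1)$, as they do for $n$ standard Gaussian points when $\log n=o(d)$. With uniform $Q$ and balanced classes, ordinary MixUp then attains at least a fraction $1-1/k-o(1)$ of the largest Brier risk available at its cost.

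## 3 The Cross-Entropy Adversary

### 3.1 Setup

Let $\mu$ have a continuous, compactly supported density $\rho$. Let class 1 be a bounded open set with $C^2$ boundary $\Sigma$, and let class 2 be its complement. Assume that the weighted perimeter $\Pi:=\int_\Sigma\rho$ is positive. We use the cross-entropy loss and the cost
$$c(x,z)=|x-z|^p/\varepsilon^p,\qquad 1+\log2<p\le3,$$
and let $\varepsilon\to0$. This range of $p$ contains the exponents $1.7$, $2$ and $2.3$ of all the mixing schemes reported in [1].

For $0<\lambda<1$, write $q=\gamma_p(\lambda)$, $M=\lambda^{p-1}+\overline\lambda^{\,p-1}$ and $N=\lambda^p+\overline\lambda^{\,p}$. Given $b>0$, define
$$\Delta(\lambda):=\left(\frac{b-\log(4q\overline q)}{N}\right)^{1/p},\qquad m(\lambda):=\frac1N\left(\frac{p-1}{p\,\lambda\overline\lambda\,\Delta^{p-1}}-M\Delta\right),\qquad a(\lambda):=\int_0^\lambda\gamma_p\,m .$$

**Lemma 3.** *There is a unique $b\in(0,2(p-1)/p)$ with $\Delta(1/2)=2a(1/2)$. For this $b$, we have $m>0$ and $a(\lambda)+a(\overline\lambda)=\Delta(\lambda)$. The function $a$ increases from $0$ to $\infty$, and*
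$$\zeta(\lambda):=\lambda a(\lambda)-\overline\lambda a(\overline\lambda)$$
*is an increasing bijection from $(0,1)$ onto $\mathbb R$.*

We fix this value of $b$, so that $\Delta$, $m$, $a$ and $\zeta$ depend on $p$ alone. Let $s(x)$ be the signed distance from $x$ to $\Sigma$, positive on class 1, and put $U:=|s(X)|/\varepsilon$.

### 3.2 Results

**Theorem 6.** *Optimal attacks exist for every $\varepsilon>0$. Choose any one, $\pi_\varepsilon$, and write it as a scheme as in Theorem 1. The following hold as $\varepsilon\to0$.*

*(a) The mixing policy is universal. For every continuous $g$ with compact support in $(0,1)$,*
$$\frac1{\varepsilon\Pi}\int g\,dP^{\rm Mix}_\varepsilon\longrightarrow\int_0^1g(\lambda)\,m(\lambda)\,d\lambda .$$

*(b) The individual coefficients are universal. For every $T>0$, conditionally on $U\le T$,*
$$\Lambda^*-a^{-1}(U)\longrightarrow0\quad\text{in probability}.$$

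*(c) Let $F_\varepsilon(z):=\gamma_p(\zeta^{-1}(s(z)/\varepsilon))$. Both $R(\pi_\varepsilon)-C(\pi_\varepsilon)$ and $\mathcal L^{\rm Adv}(F_\varepsilon)$ equal $\varepsilon\Pi v_p+o(\varepsilon)$, where*
$$v_p:=\int_0^1\big(H(\gamma_p)-h\Delta^p\big)\,m\,d\lambda\in(0,\infty).$$

Part (b) is an explicit individualized policy. An example at distance $\varepsilon a(\lambda)$ from the class boundary retains the fraction $\lambda$ of itself. Distant examples hardly move, while those very close to the boundary are carried almost all the way to their partners.

For $p=2$, the limiting policy is
$$m(\lambda)=\frac{1}{\lambda^2+\overline\lambda^{\,2}}\left(\frac1{2\lambda\overline\lambda\,\Delta}-\Delta\right),\qquad \Delta^2=\frac{b-\log(4\lambda\overline\lambda)}{\lambda^2+\overline\lambda^{\,2}} .$$
Thus $m(\lambda)\sim 1/\big(2\lambda\sqrt{\log(1/\lambda)}\big)$ as $\lambda\to0$. Its total mass is infinite, because most examples are barely mixed. For comparison, the density of ${\rm B}(\alpha,\alpha)$ divided by $\alpha$ tends to $1/(2\lambda\overline\lambda)$ as $\alpha\to0$. Up to constants and the square root of a logarithm, the optimal adversary therefore has the customary MixUp policy, with $\alpha$ proportional to $\varepsilon\Pi$.

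## 4 Concluding Remarks

The two ingredients of an Untied MixUp scheme correspond to two ingredients of adversarial training. The weighting function records the exponent of the adversary's cost. The mixing policy reflects the learner's loss, and in the setting of Theorem 6 it depends on the data only through one scalar.

This correspondence holds at the equilibrium of the game over all predictors. It does not say that the two losses agree at every predictor, and the MixUp loss places no constraint on a predictor away from the mixed points. We have not tested the policy of Theorem 6 in training. The limiting policy for exponents outside the range of that theorem also remains to be determined.

## References

[1] G. P. Archambault, Y. Mao, H. Guo and R. Zhang. MixUp as directional adversarial training. arXiv:1906.06875, 2019.

[2] A. Banerjee, X. Guo and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 2005.

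[3] A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

[4] L. Bungert, N. García Trillos and R. Murray. The geometry of adversarial training in binary classification. arXiv:2111.13613, 2021.

[5] L. Bungert and K. Stinson. Gamma-convergence of a nonlocal perimeter arising in adversarial machine learning. *Calculus of Variations and Partial Differential Equations*, 2024.

[6] Z. Cranko, A. K. Menon, R. Nock, C. S. Ong, Z. Shi and C. Walder. Monge blunts Bayes: Hardness results for adversarial training. arXiv:1806.02977, 2018.

[7] N. S. Frank and J. Niles-Weed. Existence and minimax theorems for adversarial surrogate risks in binary classification. *Journal of Machine Learning Research*, 2024.

[8] R. Gao, L. Xie, Y. Xie and H. Xu. Robust hypothesis testing using Wasserstein uncertainty sets. arXiv:1805.10611, 2018.

[9] C. A. García Trillos and N. García Trillos. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969, 2025.

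[10] N. García Trillos, M. Jacobs and J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. *Journal of Machine Learning Research*, 2023.

[11] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.

[12] L. Modica. The gradient theory of phase transitions and the minimal interface criterion. *Archive for Rational Mechanics and Analysis*, 1987.

[13] A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[14] L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 1971.

[15] A. Sinha, H. Namkoong and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

[16] H. Zhang, M. Cisse, Y. N. Dauphin and D. Lopez-Paz. mixup: Beyond empirical risk minimization. *ICLR*, 2018.

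[17] L. Zhang, Z. Deng, K. Kawaguchi, A. Ghorbani and J. Zou. How does Mixup help with robustness and generalization? *ICLR*, 2021.

[18] J. Zhu, J. Qiu, A. Guha, Z. Yang, X. Nguyen, B. Li and D. Zhao. Interpolation for robust learning: Data augmentation on Wasserstein geodesics. arXiv:2302.02092, 2023.

## Supplementary Materials

We repeatedly use the following consequence of Jensen's inequality. If $Z$ is a function of a random variable $\Xi$, then
$$R(\pi)\ge\mathbb E\,H\big({\rm Law}(t(X)\mid\Xi)\big).\tag{3}$$
In particular, a between-class scheme has $R\ge\mathbb E\,H(\gamma(\Lambda))$.

### Proof of Lemma 1

We use concavification, as in [11]. For a distribution $w$ on $\mathcal D$, with induced label distribution $t_\#w$, put
$$g(w):=H(t_\#w)-\min_z\sum_xw(x)c(x,z).$$
This function is continuous. Let $G$ be its concave envelope. By Carathéodory's theorem and compactness, $G(\mu)=\sum_j\theta_jg(w_j)$ for some finite convex decomposition $\mu=\sum_j\theta_jw_j$. Choose $j$ with probability $\theta_j$, draw $X\sim w_j$, and let $Z$ be a minimizer in the definition of $g(w_j)$. By (3), this attack has $R-C\ge G(\mu)$.

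Since $\mu$ is in the relative interior of the simplex, there is a vector $\phi$ with $\langle\phi,w\rangle\ge g(w)$ for all $w$ and $\langle\phi,\mu\rangle=G(\mu)$. Taking $w=\sum_yq_y\delta_{x_y}$ gives (2). Hence the continuous functions
$$v_y(z):=\min_{x\in\mathcal D:\,t(x)=y}[\phi(x)+c(x,z)]$$
satisfy $\langle q,v(z)\rangle\ge H(q)$ for all $q$.

The set $\mathcal V$ is closed, convex, upward closed and bounded below. Any point outside it is therefore strictly separated from it by some $q$ with positive coordinates. For such a $q$, we have $\inf_{v\in\mathcal V}\langle q,v\rangle=H(q)$. It follows that $v(z)\in\mathcal V$ for all $z$.

The closed set $\{(z,r):\ell_y(r)\le v_y(z)\text{ for all }y\}$ thus has nonempty compact sections, so it has a Borel selection $F$. This predictor has $\mathcal L^{\rm Adv}(F)\le\langle\phi,\mu\rangle=G(\mu)$. Now apply (1). $\square$

### Proof of Lemma 2

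Let $L=\|x_1-z\|+\|x_2-z\|$ and $u=\|x_2-z\|/L$. The objective equals $(q\overline u^{\,p}+\overline qu^p)L^p$. The first factor is strictly convex in $u$, with minimum $h(\lambda)$ at $u=\lambda$. Also $L\ge\|x_1-x_2\|$, with equality on the segment, and only there if the norm is strictly convex. This proves the lemma for $0<\lambda<1$. The cases $\lambda\in\{0,1\}$ are immediate. $\square$

### Proof of Theorem 1

(a) Take any attack $(X,Z)$. Given $Z$, draw $X_1$ and $X_2$ independently, with $X_y$ following the conditional law of $X$ given $Z$ and $t(X)=y$. If class $y$ has conditional probability zero, use a fixed point of that class. Choosing $X=X_1$ with probability $\eta(Z)$, and $X=X_2$ otherwise, reproduces the law of $(X,Z)$.

Put $\Lambda:=\gamma_p^{-1}(\eta(Z))$ and $Z':=\Lambda X_1+\overline\Lambda X_2$. Then $(X,Z')$ is a between-class scheme with weighting function $\gamma_p$. By (3) with $\Xi=(Z,X_1,X_2)$, its value of $R$ is at least that of $(X,Z)$. By Lemma 2, applied conditionally on $\Xi$, its cost is at most that of $(X,Z)$. So it is optimal whenever $(X,Z)$ is.

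If the norm is strictly convex, the cost decreases strictly unless $Z=Z'$ almost surely. An optimal attack therefore has $Z=\Lambda X_1+\overline\Lambda X_2$. Given $Z$, the two summands are independent and have a constant sum, so each is constant. Hence $Z$ and $t(X)$ determine $X$.

(b) Repeat the argument with $k$ conditionally independent points. For an inner-product norm, $\sum_y\eta_yX_y$ is the unique minimizer of $\sum_y\eta_y\|X_y-z\|^2$. $\square$

### Proof of Theorem 2

Since $\mathcal L^{\rm Adv}(F)<\infty$, we have $0<F<1$ everywhere.

Suppose that $F$ is optimal. By Lemma 1, both inequalities in (1) are equalities for every optimal attack. Every optimal attack is therefore a worst-case attack on $F$. Since cross-entropy has a unique minimizing prediction, it also satisfies $\eta(Z)=F(Z)\in(0,1)$. The construction in the proof of Theorem 1 turns it into an optimal scheme with $\Lambda=\gamma_p^{-1}(\eta(Z))\in(0,1)$. This proves condition 2.

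Conversely, assume condition 2. Both members of the pair are chosen with positive probability. So, almost surely, $Z$ maximizes $\ell_y(F(\cdot))-c(X_y,\cdot)$ for both $y=1$ and $y=2$. Put $r=F(Z)$ and average these two statements with weights $r$ and $\overline r$. For every $z$, we obtain
$$r\,[c(X_1,z)-c(X_1,Z)]+\overline r\,[c(X_2,z)-c(X_2,Z)]\ge\ell(F(z),r)-\ell(r,r)\ge0.$$
Thus $Z=\Lambda X_1+\overline\Lambda X_2$ minimizes $r\,c(X_1,\cdot)+\overline r\,c(X_2,\cdot)$, and Lemma 2 forces $r=\gamma_p(\Lambda)$.

So $F$ predicts the target of the scheme exactly, and hence minimizes $\mathcal L^{\rm uMix}$. Writing $\pi$ for the scheme, we get, for every predictor $F'$,
$$\mathcal L^{\rm Adv}(F)=J(F,\pi)\le J(F',\pi)\le\mathcal L^{\rm Adv}(F').\qquad\square$$

### Proof of Theorem 3

The two "if" statements follow from Lemma 1 and Theorem 1. For the rest, suppose that $\Gamma$ fits $c$.

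**Step 1: the mixed point is a barycenter.** We claim that, for all $x_1,\dots,x_k$ and all $\lambda$ in the simplex,
$$\sum_y\lambda_yx_y\quad\text{minimizes}\quad z\mapsto\sum_y\Gamma_y(\lambda)\,c(x_y,z).\tag{4}$$
First let the $x_y$ be affinely independent. The function $\Psi(q):=\min_z\sum_yq_yc(x_y,z)$ is concave and bounded. By Alexandrov's theorem, it has a second-order expansion at almost every interior point $q$. At such a point there is a constant $K>0$ with
$$\Psi(q')\ge\Psi(q)+\nabla\Psi(q)\cdot(q'-q)-K|q'-q|^2\quad\text{for all }q'.$$
The Shannon entropy satisfies $H(q')\le H(q)+\nabla H(q)\cdot(q'-q)-\frac12|q'-q|^2$.

Give $x_y$ mass $q_y$ and take $\kappa<1/(2K)$. Every attack has $\mathbb E\,\eta=q$, so
$$R-C\le\mathbb E[H(\eta)-\kappa\Psi(\eta)]\le H(q)-\kappa\Psi(q)-(\tfrac12-\kappa K)\,\mathbb E|\eta-q|^2 .$$
Moving all mass to one minimizer attains $H(q)-\kappa\Psi(q)$. Hence, in every optimal attack, $\eta=q$ and $Z$ minimizes $\sum_yq_yc(x_y,\cdot)$ almost surely.

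In the attack supplied by the hypothesis, $Z$ determines $\Lambda$, so $\Gamma(\Lambda)=\eta=q$. This proves (4) for $\lambda=\Gamma^{-1}(q)$. Such $\lambda$ are dense, as are affinely independent tuples, so continuity gives (4) in general.

**Step 2: the weighting is a power.** Let $k=2$. We compare neighboring minimizers, a device familiar from the theory of scoring rules [14]. Define an increasing homeomorphism $\omega$ of $(0,\infty)$ by
$$\omega(\lambda/\overline\lambda)=\gamma(\lambda)/\overline{\gamma(\lambda)}.$$
It satisfies $\omega(1)=1$. Identify any line in $\mathbb R^d$ with $\mathbb R$. For $x<z<z'<x'$, put
$$A_x:=c(x,z')-c(x,z),\qquad B_{x'}:=c(x',z)-c(x',z').$$
Applying (4) at $z$ and at $z'$ gives
$$\omega\Big(\frac{x'-z'}{z'-x}\Big)A_x\le B_{x'}\le\omega\Big(\frac{x'-z}{z-x}\Big)A_x.\tag{5}$$
The coefficient on the left is strictly smaller than that on the right. So $A_x\ge0$, and then $B_{x'}\ge0$.

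The function $c(0,\cdot)$ is not constant on $(0,\infty)$. By bisection, there are intervals $[z,z']$ shrinking to some $z_0>0$ on which $A_0>0$. Fix any $x<z_0<x'$. Along these intervals, (5) shows that $B_{x'}$ and $A_x$ are eventually positive and that
$$B_{x'}/A_x\to\omega\big((x'-z_0)/(z_0-x)\big).$$
For $u,v>0$, pass to the limit in the identity
$$\frac{B_{z_0+u}}{A_{z_0-1/v}}\cdot\frac{B_{z_0+1}}{A_{z_0-1}}=\frac{B_{z_0+u}}{A_{z_0-1}}\cdot\frac{B_{z_0+1}}{A_{z_0-1/v}} .$$
We obtain $\omega(uv)=\omega(u)\omega(v)$. Hence $\omega(u)=u^{p-1}$ for some $p>1$, that is, $\gamma=\gamma_p$.

Summing (5) over fine partitions now gives an equality of Stieltjes measures on $(x,x')$:
$$(z-x)^{1-p}\,d_zc(x,z)=-(x'-z)^{1-p}\,d_zc(x',z).$$
The left side does not involve $x'$, and the right side does not involve $x$. They therefore define a single atomless Radon measure $\nu$ on the line, and
$$c(x,z)=\int_{[x\wedge z,\,x\vee z]}|u-x|^{p-1}\,\nu(du).\tag{6}$$
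Since $c>0$ off the diagonal, $\nu$ has full support. By (6), the function $\gamma_p(\lambda)c(x,\cdot)+\overline{\gamma_p(\lambda)}c(x',\cdot)$ is strictly decreasing up to $\lambda x+\overline\lambda x'$ and strictly increasing after it. Its minimizer on the line is thus unique.

**Step 3: a symmetric cost is a power of a norm.** If $c$ is symmetric, then (6) gives, for all $z$ and all $\tau>0$,
$$\int_{-\tau}^{\tau}\big[(\tau+u)^{p-1}-(\tau-u)^{p-1}\big]\,\nu(z+du)=0.$$
The same identity holds for the smooth density $f$ of any mollification of $\nu$. The bracket is odd in $u$ and positive for $u>0$. Dividing by $\tau^{p+1}$ and letting $\tau\to0$ gives $f'(z)=0$. So $\nu$ is a multiple of Lebesgue measure, and $\varrho:=c^{1/p}$ is proportional to length along each line.

For distinct points $x,x',z$, let $u=\varrho(x,z)$, $v=\varrho(x',z)$ and $\lambda=v/(u+v)$. Then (4) reads
$$h(\lambda)(u+v)^p\ge h(\lambda)\varrho(x,x')^p,$$
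which is the triangle inequality. Consequently, for all $x,x',w\in\mathbb R^d$ and $T>0$,
$$\varrho(x,x+w)=\frac{\varrho(x,x+Tw)}T\le\frac{\varrho(x,x')}T+\varrho\Big(x',\,x'+w+\frac{x-x'}T\Big).$$
Let $T\to\infty$, and then exchange $x$ and $x'$. This shows that $\varrho$ is translation invariant, so it is the metric of a norm. Part (a) follows.

**Step 4: three classes.** Restricting (4) to an edge of the simplex gives its two-point version, so Steps 2 and 3 apply with some $p$. Now take $x_2=x_3\ne x_1$ in (4). Uniqueness of the minimizer on the line gives $\Gamma_1(\lambda)=\gamma_p(\lambda_1)$, and likewise for the other coordinates. At the center of the simplex this says $3\gamma_p(1/3)=1$. Hence $p=2$, and $\Gamma$ is the identity.

If $c$ is symmetric, then $c(x,z)=\Phi(x-z)$ with $\Phi=\|\cdot\|^2$. Apply (4) with equal weights to the points $u$, $v$ and $-u-v$. Since $\Phi$ is even and differentiable almost everywhere,
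$$\nabla\Phi(u)+\nabla\Phi(v)=\nabla\Phi(u+v)\quad\text{for almost every }(u,v).$$
Integrating in $v$ against a smooth bump function shows that $\nabla\Phi$ agrees almost everywhere with a smooth function. That function is additive, and hence linear. As $\Phi$ is locally Lipschitz and $\Phi(0)=0$, it is a quadratic form. $\square$

### Proof of Theorem 4

Draw $\Lambda\sim P$, and then draw a between-class pair from a kernel $K(\cdot\mid\Lambda)$. These kernels form a weak-\* compact convex set in a finite power of $L^\infty(P)$. With weighting function $\gamma_p$, the law $\mu_K$ of $X$ and the cost $C_K$ are continuous linear functions of $K$.

By symmetry, $\mathbb E\,\gamma_p(\Lambda)=1/2$. So $\mu_K$ ranges over all distributions on $\mathcal D$ that give mass $1/2$ to each class, and $\mu$ is in the relative interior of this set. The convex function $w\mapsto\min\{C_K:\mu_K=w\}$ therefore has a subgradient $-\phi$ at $\mu$. Let $K^*$ attain the minimum at $\mu$. Then $K^*$ minimizes $C_K+\langle\phi,\mu_K\rangle$ over all kernels.

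This last minimization can be done separately for each $\lambda$. By Lemma 2,
$$C_{K^*}+\langle\phi,\mu\rangle=\mathbb E\,H(\gamma_p(\Lambda)),$$
where we define
$$H(q):=\min_{x_1,x_2,z}\big[q(\phi(x_1)+c(x_1,z))+\overline q(\phi(x_2)+c(x_2,z))\big].$$
Here $t(x_y)=y$, and the minimum is unchanged if $z$ is restricted to the convex hull of $\mathcal D$. With this restriction, let $\mathcal A\subset\mathbb R^2$ be the convex hull of the vectors $(\phi(x_y)+c(x_y,z))_{y=1,2}$, and let $\ell_y(r)=r_y$. This is a regular loss whose minimum is $H$.

For any attack, $H(\eta(Z))\le\mathbb E[\phi(X)+c(X,Z)\mid Z]$, so $R-C\le\langle\phi,\mu\rangle$. By (3), the scheme given by $K^*$ attains this bound. $\square$

### Proof of Theorem 5

(a) Suppose that $Q$ has the stated support. Take $\mathcal A=[0,1]$, $\ell_1(r)=\delta^p\overline r^{\,p}$ and $\ell_2(r)=\delta^pr^p$. This loss is regular, and $H(\gamma_p(\lambda))=\delta^ph(\lambda)$. Lemma 2, applied conditionally as in the proof of Theorem 1, gives $C\ge R$ for every attack. By (3), the scheme has $R\ge\delta^p\,\mathbb E\,h(\Lambda)=C$. So it is optimal.

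Conversely, suppose that the scheme is optimal for some regular loss. Since $0<\Lambda<1$, both members of the drawn pair almost surely have positive conditional probability of being $X$, given $Z$. By Theorem 1, they have different labels and are the two points of the representation in that theorem. Order each pair so that $t(X_1)=1$. Then $\eta(Z)=\gamma_p(\Lambda)$, and by symmetry $\Lambda$ is still independent of the pair.

By (2), every between-class pair satisfies, with $q=\gamma_p(\lambda)$,
$$H(q)\le h(\lambda)\|x_1-x_2\|^p+q\phi(x_1)+\overline q\phi(x_2).\tag{7}$$
By optimality, the two sides have the same expectation under the scheme. So equality holds for every pair in the support of $Q$, on a common infinite set of values of $\lambda\in(0,1)$.

As a function of $q$, the quantity $h=\min_u(q\overline u^{\,p}+\overline qu^p)$ is strictly concave, because the minimizer is unique and varies strictly with $q$. Hence $h$, $q$ and $\overline q$ are linearly independent on any three points. It follows that $\|x_1-x_2\|$, $\phi(x_1)$ and $\phi(x_2)$ are the same for all pairs in the support. Every example belongs to such a pair, so $\phi$ is constant on each class. Applying (7) to a closest between-class pair shows that the common distance is $\delta$.

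(b) Given $Z$, let $X'$ be a conditionally independent copy of $X$. Then
$$H(\eta(Z))=\Pr[t(X)\ne t(X')\mid Z]\le\frac{\mathbb E[|X-X'|^2\mid Z]}{\delta^2}\le\frac{2\,\mathbb E[|X-Z|^2\mid Z]}{\delta^2},$$
which gives $R\le2C/\delta^2$. For MixUp, $C=\mathbb E[\Lambda\overline\Lambda]\;\mathbb E|X_1-X_2|^2$, while (3) gives $R\ge2\,\mathbb E[\Lambda\overline\Lambda]\Pr[t(X_1)\ne t(X_2)]$. $\square$

### Proof of Lemma 3

The functions $\Delta$ and $m$ are symmetric about $1/2$. Direct computation gives
$$q'=\frac{(p-1)q\overline q}{\lambda\overline\lambda},\qquad N'=pM(2q-1),\qquad \lambda q+\overline\lambda\,\overline q=\frac NM .$$
Put $\Theta:=(p-1)/(p\lambda\overline\lambda M)$. The definition of $m$ and the derivative of $N\Delta^p=b-\log(4q\overline q)$ give
$$m=\frac{M(\Theta-\Delta^p)}{N\Delta^{p-1}},\qquad (N\Delta^p)'=N'\Theta,\qquad \Delta'=(2q-1)m.\tag{8}$$

We first check that $\Theta$ is nondecreasing on $[1/2,1)$. Write $\lambda/\overline\lambda=e^{2\tau}$ with $\tau\ge0$. Then $\lambda\overline\lambda M=2\cosh((p-1)\tau)/(2\cosh\tau)^{p+1}$. Its logarithmic derivative in $\tau$ is
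$$(p-1)\tanh((p-1)\tau)-(p+1)\tanh\tau\le\big[\max\{p-1,(p-1)^2\}-(p+1)\big]\tanh\tau,$$
which is nonpositive because $p\le3$.

By (8), $[N(\Theta-\Delta^p)]'=N\Theta'\ge0$ on $[1/2,1)$. At $\lambda=1/2$, we have $N(\Theta-\Delta^p)=b^*-b$, where $b^*:=2(p-1)/p$. So $m\ge0$ for $b\le b^*$, and $m>0$ for $b<b^*$. In either case (8) gives $\Delta\ge\Delta_0:=\Delta(1/2)=(2^{p-1}b)^{1/p}$.

Using also $N\ge2^{1-p}$, we find
$$0\le qm\le\frac{2^{p-1}}{p\,\Delta_0^{p-1}}\cdot\frac{q'}{\overline q},\qquad\text{and so}\qquad 2a(1/2)\le\frac{2^p\log2}{p\,\Delta_0^{p-1}} .$$
By dominated convergence, $a(1/2)$ is continuous in $b\in(0,b^*]$. It is decreasing in $b$, because $m$ is, and it is positive for $b<b^*$. Thus $\Delta_0-2a(1/2)$ is continuous, strictly increasing, and negative for small $b$. At $b=b^*$, the last bound equals $\Delta_0\log2/(p-1)$, which is less than $\Delta_0$ because $p>1+\log2$. This proves that $b$ exists and is unique.

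For this $b$, the functions $a(\lambda)+a(\overline\lambda)$ and $\Delta(\lambda)$ agree at $1/2$ and have the same derivative, so they are equal. Since $\Delta\to\infty$ as $\lambda\to1$, so do $a$ and $\zeta$. Finally, $\zeta(\overline\lambda)=-\zeta(\lambda)$ and
$$\zeta'=\Delta+\frac NM\,m=\frac{\Theta}{\Delta^{p-1}}>0.\tag{9}$$
This completes the proof. $\square$

### Proof of Theorem 6

We solve a one-dimensional problem and transplant its solution along the normals of $\Sigma$, as is done for phase transitions [12]. The slack in the resulting bounds then controls every optimal attack.

**Step 1: existence.** Projecting $Z$ onto the convex hull of the support of $\mu$ does not increase $C$, and by (3) it does not decrease $R$. With $Z$ in this hull, the laws of $(X,t(X),Z)$ form a weakly compact set. On this set $C$ is continuous, and $R$ is upper semicontinuous because mutual information is lower semicontinuous. So an optimal attack exists.

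**Step 2: the one-dimensional problem.** Put $L(w):=-\log\gamma_p(\zeta^{-1}(w))$ and $\psi(r):={\rm sign}(r)|r|^{p-1}$. At $w=\zeta(\lambda)$, we have $a(\lambda)-w=\overline\lambda\Delta$. By (9),
$$L'(w)=-\frac{q'}{q\,\zeta'}=-p(\overline\lambda\Delta)^{p-1}.$$
For $u>0$, it follows that
$$\frac{\partial}{\partial w}\big[L(w)-|u-w|^p\big]=p\big[\psi(u-w)-\psi(a(\lambda)-w)\big],\tag{10}$$
which has the sign of $u-a(\lambda)$. The bracket on the left thus increases strictly up to $w(u):=\zeta(a^{-1}(u))$ and decreases strictly afterwards. Let $\phi(u)$ be its maximum, and define the slack
$$S(u,w):=\phi(u)-L(w)+|u-w|^p\ge0.$$

We have $\phi(u)\ge L(u)>0$ and
$$\phi(a(\lambda))=-\log q-(\overline\lambda\Delta)^p.$$
Hence $\phi(a(\lambda))+\phi(a(\overline\lambda))=\log4-b$, so $\phi$ is bounded. For $u=a(\lambda)$ with $\lambda\ge1/2$, we have $\phi(u)\le2\overline q$ and $u^p\le\Delta^p\le2^{p-1}(b-\log(2\overline q))$. Therefore $\phi(u)\le\exp(b-2^{1-p}u^p)$ for such $u$, and $\phi$ is integrable. Substituting $u=a(\lambda)$ and symmetrizing gives
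$$2\int_0^\infty\phi=\int_0^1\big[q\,\phi(a(\lambda))+\overline q\,\phi(a(\overline\lambda))\big]m\,d\lambda=v_p .$$

**Step 3: upper bound.** Let $n(\sigma)$ be the unit normal at $\sigma\in\Sigma$ that points into class 1. Near $\Sigma$, use the coordinates $x=\sigma+r\,n(\sigma)$, so that $r=s(x)$. In these coordinates, $\mu$ has a continuous density $\tilde\rho(\sigma,r)$ with $\tilde\rho(\sigma,0)=\rho(\sigma)$. So $s(X)$ has a continuous density near $0$, with value $\Pi$ at $0$.

It follows that $U$ has density $2\varepsilon\Pi(1+o(1))$, uniformly on bounded intervals. By dominated convergence and the tail bound on $\phi$,
$$\mathbb E\,\phi(U)=\varepsilon\Pi v_p+o(\varepsilon).$$

Given any attack, let $W:=\pm s(Z)/\varepsilon$, with the plus sign when $t(X)=1$. The predictor $F_\varepsilon$ gives the label $t(X)$ probability $\gamma_p(\zeta^{-1}(W))$, so its loss is $L(W)$. Since $s$ is 1-Lipschitz, $c(X,Z)\ge|U-W|^p$. Therefore
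$$R(\pi)-C(\pi)+\mathbb E\,{\rm KL}\big(\eta(Z)\,\|\,F_\varepsilon(Z)\big)=J(F_\varepsilon,\pi)\le\mathbb E\,\phi(U)-\mathbb E\,S(U,W).\tag{11}$$
In particular, $\mathcal L^{\rm Adv}(F_\varepsilon)\le\varepsilon\Pi v_p+o(\varepsilon)$.

**Step 4: lower bound.** Fix $\tau\in(0,1/2)$ and take $\varepsilon$ small. Let $\rho_\varepsilon(\sigma)$ be the minimum of $\tilde\rho(\sigma,r)$ over $|r|\le\varepsilon a(\overline\tau)$. Distribute $(\sigma,\lambda)$ on $\Sigma\times[\tau,\overline\tau]$ according to the measure $\varepsilon\rho_\varepsilon(\sigma)m(\lambda)\,d\sigma\,d\lambda$. Mix the points
$$x_1=\sigma+\varepsilon a(\lambda)n(\sigma),\qquad x_2=\sigma-\varepsilon a(\overline\lambda)n(\sigma)$$
with coefficient $\lambda$ and weighting function $\gamma_p$.

Because $a'=\gamma_pm$, the mass used has density $\rho_\varepsilon(\sigma)\le\tilde\rho(\sigma,r)$ on $\varepsilon a(\tau)\le|r|\le\varepsilon a(\overline\tau)$, and is zero elsewhere. Leaving the remaining mass in place gives an attack. Since $|x_1-x_2|=\varepsilon\Delta(\lambda)$, inequality (3) yields
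$$R-C\ge\varepsilon\int_\Sigma\rho_\varepsilon\cdot\int_\tau^{\overline\tau}\big(H(\gamma_p)-h\Delta^p\big)m\,d\lambda .$$
Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $\tau\to0$. Together with (1) and Step 3, this proves (c).

**Step 5: the coefficients.** Under $\pi_\varepsilon$, Theorem 1 shows that $\eta(Z)$ gives the label $t(X)$ probability $\gamma_p(\Lambda^*)$. By (c), (11) and Pinsker's inequality,
$$\mathbb E\,S(U,W)+2\,\mathbb E\big[\gamma_p(\Lambda^*)-\gamma_p(\zeta^{-1}(W))\big]^2=o(\varepsilon).\tag{12}$$

The event $U\le T$ has probability of order $\varepsilon$. Conditionally on it, both integrands in (12) tend to zero in probability, and $U$ is asymptotically uniform on $[0,T]$. The function $S$ is continuous, and it is strictly monotone in $w$ on each side of $w(u)$. So it is bounded away from zero when $u$ lies in a compact subset of $(0,\infty)$ and $|w-w(u)|$ is bounded away from zero.

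Hence $W-w(U)\to0$ in conditional probability. The functions $\zeta^{-1}$ and $\gamma_p^{-1}$ are uniformly continuous. So $\zeta^{-1}(W)-a^{-1}(U)$ and $\Lambda^*-\zeta^{-1}(W)$ also tend to zero in conditional probability. This proves (b).

**Step 6: the mixing policy.** Let $g$ be continuous and supported in $[\tau,1-\tau]$. Put $w_0:=\zeta(1-\tau/2)$ and fix $T>a(1-\tau/2)$.

Suppose that $U>T$ and $\Lambda^*\le1-\tau$. If $W>w_0$, then the squared term in (12) is at least $[\gamma_p(1-\tau/2)-\gamma_p(1-\tau)]^2>0$. If $W\le w_0$, then integrating (10) gives
$$S(U,W)\ge S(U,w_0)\ge S(T,w_0)>0.$$
So (12) implies $\Pr[U>T,\ \Lambda^*\le1-\tau]=o(\varepsilon)$. Combining this with (b), we obtain
$$\frac1\varepsilon\,\mathbb E\,g(\Lambda^*)\longrightarrow2\Pi\int_0^Tg(a^{-1}(u))\,du=2\Pi\int_0^1g\,\gamma_p\,m\,d\lambda .$$
By the definition of $\Lambda^*$, we have $\mathbb E\,g(\Lambda^*)=2\int g\,\gamma_p\,dP^{\rm Mix}_\varepsilon$. Replacing $g$ by $g/\gamma_p$ proves (a). $\square$
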